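# Backdoors Unseen: Solving Answer-Set Programs of Bounded Negation Width Without Backdoor Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backdoor approach to answer-set programming first detects a backdoor and then evaluates it. For the target class no-DBEC, the programs without directed bad even cycles, detection is co-NP-hard already for backdoors of size 0. We show that detection can be skipped if the program has bounded *negation width*, a parameter that is at most the directed treewidth of the dependency graph plus one. Given only the promise that a disjunctive program $P$ of negation width $w$ has a strong no-DBEC-backdoor of size $k$, we list its answer-sets in time $2^{O(k(w+\log k))}\|P\|^{O(1)}$. For hereditary subclasses of no-DBEC that are recognizable in polynomial time, no promise is needed. For deletion backdoors a weaker width condition suffices. In contrast, unless NP = RP, no polynomial-time algorithm finds a backdoor of size $n^{1-\varepsilon}$ in a program with $n$ atoms, even if $k\le 1$ and $w\le 2$ are promised.

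## 1 Introduction

Deciding whether a disjunctive logic program has an answer-set is $\Sigma_2^P$-complete [5]. Fichte and Szeider [7] obtained tractable cases of answer-set programming (ASP) from *backdoors*, a notion due to Williams, Gomes, and Selman [17]. A strong backdoor is a set of atoms each of whose truth assignments moves the program into a tractable target class. Once a backdoor of size $k$ is known, only $2^k$ easy programs remain to be solved.

Fichte [6] enlarged the target classes by counting the negative edges on cycles modulo 2. The largest of his classes, no-DBEC, goes back to Zhao [18, 13] and contains all the others. Two obstacles remained.

- Recognizing no-DBEC is co-NP-hard, which led him to doubt the practical value of the class.
- Detecting strong backdoors is W[2]-hard for the acyclicity-based classes [6, 7].

Later progress concerns deletion backdoors to smaller classes. For stratified programs, they can be detected in fixed-parameter time by an algorithm of Chitnis et al. [4, 7]. For programs without any directed even cycle, a theorem of Gorsky et al. [10] gives a fixed-parameter approximation. Both methods compute a backdoor, as does the approximation approach of Gaspers and Szeider [9] for satisfiability.

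The purpose of a backdoor, however, is to deliver the answer-sets, and the two obstacles do not say that this is hard. We therefore ask whether the mere existence of a small backdoor can be exploited faster than by trying all sets of $k$ atoms.

### Contribution

We give a positive answer for programs of bounded *negation width* (Definition 1). This parameter resembles directed treewidth but ignores strongly connected parts that contain no negation.

1. Under the promise that a strong no-DBEC-backdoor of size $k$ exists, all answer-sets of a program of negation width $w$ can be listed in time $2^{O(k(w+\log k))}\|P\|^{O(1)}$ (Theorem 1). The degree of the polynomial depends on neither $k$ nor $w$.
2. For each of the other target classes of [6], the same bound holds without a promise and without knowing $k$ (Theorem 2).
3. For a promised deletion no-DBEC-backdoor, fixed-parameter time is achieved already when negation width is replaced by the smaller *mixed width* (Theorem 3).
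4. Unless NP = RP, a promised backdoor of size 1 cannot be approximated within $n^{1-\varepsilon}$ in polynomial time, even at negation width 2 (Theorem 4).

Thus result (1) cannot be obtained by exact or approximate detection unless NP = RP. Bounded width alone does not help either, since ASP is NP-hard at negation width 1.

The algorithm searches for a small separator that splits the unknown backdoor, and recurses on the parts. We do not succeed in removing the width parameter, so the question is answered only under this restriction.

## 2 Formal Background

A *program* $P$ is a finite set of rules
$$x_1\vee\dots\vee x_l\leftarrow y_1,\dots,y_p,\neg z_1,\dots,\neg z_q .$$
For such a rule $r$ we write $H(r)$, $B^+(r)$ and $B^-(r)$ for the sets of the $x_i$, the $y_i$ and the $z_i$. The rule is *normal* if $|H(r)|\le1$, a *constraint* if $H(r)=\emptyset$, and *tautological* if $B^+(r)$ meets $H(r)\cup B^-(r)$. The atoms of $P$ form the set $\mathrm{at}(P)$, and $\|P\|$ is the size of $P$.

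For a set $M$ of atoms, $P^M$ arises by dropping the rules with $B^-(r)\cap M\neq\emptyset$ and then all negative literals. The set $M$ is an *answer-set* if it is a minimal model of $P^M$. We write $\mathrm{AS}(P)$ for the set of answer-sets. Tautological rules have no effect on it. A list of $\mathrm{AS}(P)$ settles consistency, credulous and skeptical reasoning, and counting. Logarithms are to base 2.

### 2.1 Strong and Deletion Backdoors

Let $\mathrm{ta}(X)$ be the set of mappings $\tau:X\to\{0,1\}$. To form the *reduct* $P_\tau$, drop each rule $r$ such that $H(r)\subseteq X$, or $\tau$ sets an atom of $H(r)\cup B^-(r)$ to 1, or $\tau$ sets an atom of $B^+(r)$ to 0. Then erase all literals over $X$. The program $P-X$ arises by erasing these literals without dropping rules.

Let $\mathcal C$ be a class of programs. A set $X$ is a *strong $\mathcal C$-backdoor* of $P$ if $P_\tau\in\mathcal C$ for all $\tau\in\mathrm{ta}(X)$. It is a *deletion $\mathcal C$-backdoor* if $P-X\in\mathcal C$. A nonempty class is *hereditary* if it is closed under deleting rules and body literals. For such classes deletion backdoors are strong, because $P_\tau\subseteq P-X$.

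**Lemma 1** (Fichte and Szeider). *Let $P$ be a program and $W$ a set of atoms.*

1. *If $M\in \mathrm{AS}(P)$ and $\sigma\in\mathrm{ta}(W)$ satisfies $\sigma^{-1}(1)=M\cap W$, then $M\setminus W\in\mathrm{AS}(P_\sigma)$* [7, Lemma 3.2].
2. *If $P_\sigma$ is normal for all $\sigma\in\mathrm{ta}(W)$, then, given $W$, membership in $\mathrm{AS}(P)$ can be tested in time $2^{|W|}\|P\|^{O(1)}$* [8, Theorem 1].

**Lemma 2.** *Let $\mathcal C$ be a hereditary class of normal programs, $X$ a strong $\mathcal C$-backdoor of $P$, and $\sigma\in\mathrm{ta}(W)$. Then $X\setminus W$ is a strong $\mathcal C$-backdoor of $P_\sigma$.*

*Proof.* Extend $\tau\in\mathrm{ta}(X\setminus W)$ to $\tau'\in\mathrm{ta}(X)$ by the values of $\sigma$. A rule of $P$ that survives in $(P_\sigma)_\tau$ also survives in $P_{\tau'}$. Since $P_{\tau'}$ is normal, the rule has the same single head atom in both. So $(P_\sigma)_\tau$ arises from $P_{\tau'}$ by keeping subrules, that is, rules with the same head and a subset of the body. We understand heredity to include this operation, and so $(P_\sigma)_\tau\in\mathcal C$. ∎

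### 2.2 Target Classes

The *dependency graph* $D_P$ has the vertex set $\mathrm{at}(P)$. For each rule $r$ and each $x\in H(r)$, it has a *positive* edge $(x,y)$ for every $y\in B^+(r)$ and a *negative* edge $(x,z)$ for every $z\in B^-(r)$.

We keep loops, and we keep parallel edges of opposite sign. In [6] such a pair is merged into one negative edge, but Lemma 3 needs both. For instance, $\{a\leftarrow\neg b;\ b\leftarrow\neg c;\ c\leftarrow a;\ c\leftarrow a,\neg a\}$ has two answer-sets, although after merging its only cycle has three negative edges.

Cycles are directed and simple, and *component* means strongly connected component. A cycle is *good* if it has no negative edge and *bad* otherwise. It is *even* if its number of negative edges is even. The classes no-DBC (the stratified programs), no-DEC and no-DBEC consist of the normal programs without bad, even, and bad even cycles, respectively.

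The remaining target classes of [6] are Horn, no-DC, and the undirected classes no-C, no-BC, no-EC and no-BEC. All these classes are hereditary, since passing to subrules yields a subgraph of $D_P$. All are contained in no-DBEC, and all except no-DBEC are recognizable in polynomial time [6].

For a normal program $Q$ without constraints, let $\Gamma(I)$ be the least model of $Q^I$. The operator $\Gamma$ reverses inclusion. Hence $\Gamma^2$ has a least fixed point $\mathrm{wf}(Q)$, which is computable in polynomial time. It is the true part of the well-founded model [16]. We include a proof of the following known fact to cover our convention on edges.

**Lemma 3** (Zhao [18]). *If $Q\in$ no-DBEC has no constraints, then $\mathrm{AS}(Q)\subseteq\{\mathrm{wf}(Q)\}$.*

*Proof.* Let $M=\Gamma(M)$, $L=\mathrm{wf}(Q)$ and $K=\Gamma(L)$. Then $L\subseteq M\subseteq K$ and $\Gamma(K)=L$. Put $T=M\setminus L$ and $F=K\setminus M$.

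For $x\in T$, take the rule that first derives $x$ in $Q^M$. As $x\notin\Gamma(K)$, this rule has an earlier derived positive body atom in $T$ or a negative body atom in $F$. For $x\in F$, take the rule that first derives $x$ in $Q^L$. As $x\notin\Gamma(M)$, this rule has an earlier derived positive body atom in $F$ or a negative body atom in $T$.

If $T\cup F\ne\emptyset$, following these edges leads into a cycle. Its negative edges are exactly those between $T$ and $F$, so it is even. Its positive edges descend in a derivation order, so it is bad. Hence $T\cup F=\emptyset$ and $M=L$. ∎

**Lemma 4.** *If $X$ is a strong no-DBEC-backdoor of $P$, then distinct answer-sets of $P$ differ on $X$.*

*Proof.* Answer-sets that agree on $X$ yield answer-sets of the same reduct by Lemma 1. That reduct has at most one answer-set by Lemma 3. ∎

## 3 Hidden Backdoors

### 3.1 Negation Width and Mixed Width

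Let $D$ be a dependency graph. A set $U$ of atoms is *negation-free* if $D[U]$ has no negative edge, and *tight* if $D[U]$ has no good cycle.

**Definition 1.** The *negation width* $\mathrm{nw}(D)$ is the least $w$ with the following property. For every set $Z$ of atoms there is a set $Y$ of at most $w$ atoms such that any component of $D-Y$ containing more than half of $Z$ is negation-free. The *mixed width* $\mathrm{mw}(D)$ is defined in the same way with "negation-free or tight". The widths of a program are those of its dependency graph.

Neither width increases when we pass to a subgraph. Deleting a set $X$ of atoms lowers either width by at most $|X|$: given $Z$, add $X$ to a set $Y$ that works for $Z\setminus X$ in $D-X$.

**Example 1.** Let $R_n$ consist of the following rules, where all indices lie in $\{1,\dots,n\}$:
$$v_i\leftarrow v_{i+1};\qquad v_j\leftarrow\neg v_i\ \ (i<j);\qquad v_i\leftarrow u_i;\qquad u_i\leftarrow v_i;\qquad v_n\leftarrow x;$$
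$$a_i\leftarrow x,\neg b_i;\qquad b_i\leftarrow\neg x,\neg a_i;\qquad x\leftarrow\neg y;\qquad y\leftarrow\neg x .$$
A cycle on the atoms $v_i$ climbs from its least to its greatest index one step at a time. It must therefore return by a single negative edge, and so it is odd. Either value of $x$ destroys each cycle on $\{a_i,b_i\}$. Hence $\{x\}$ is a strong no-DBEC-backdoor.

Deleting $v_i$ puts the smaller and the larger indices into different components. Choosing $i$ as a median for $Z$, or deleting one atom of a two-atom component, shows that $\mathrm{nw}(R_n)\le1$.

### 3.2 Decomposing the Dependency Graph

We treat both widths together. For negation width, *plain* means negation-free and $\gamma(w)=2^{O(w)}$. For mixed width, *plain* means negation-free or tight and $\gamma(w)=2^{O(w\log(w+1))}$. Subsets of plain sets are plain.

In this subsection $D$ has $n\ge 1$ atoms and width at most $w$, where $w\ge1$. If the width is larger, the algorithms report failure or still return a valid result, within the same time bounds.

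The construction adapts the balanced-separator method for directed treewidth [11, 2] and the idea of balancing a decomposition to logarithmic depth [1]. The additional difficulty is that a large plain component need not have a balanced separator.

For sets $A,N$ let $\kappa(A,N)$ be the least size of a set that meets all paths from $A$ to $N$. Such a separator may contain atoms of $A\cup N$. A maximum flow computation yields the minimum separator $Y$ *closest to $A$*. It has the following standard property:

> (∗) If $v$ is reachable from $A$ in $D-Y$, then $\kappa(A,N\cup\{v\})>\kappa(A,N)$.

Indeed, such a $v$ is reachable in the residual network, so the flow can be augmented. We branch on (∗) as is usual for important separators [14].

**Lemma 5.** *Given $Z$, one can find in time $2^{|Z|}\gamma(w)n^{O(1)}$ a set $Y$ with $|Y|\le3w$ such that each non-plain component of $D-Y$ contains at most $3|Z|/4$ atoms of $Z$.*

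*Proof.* If $|Z|\le1$, take $Y=Z$. Otherwise let $Y^*$ be the set that Definition 1 provides for $Z$. The algorithm does not know $Y^*$ and runs the procedures of all cases below.

*Case 1: no component of $D-Y^*$ contains more than half of $Z$.* List the components so that no edge leads to a later one, and append the atoms of $Y^*$ as singletons. Take the shortest prefix that contains at least $|Z|/4$ atoms of $Z$, and let $A$ be the set of these atoms. Then $|A|\le3|Z|/4$, and $Y^*$ meets every path from $A$ to $Z\setminus A$.

We try all $A\subseteq Z$ with $|Z|/4\le|A|\le3|Z|/4$ and return a minimum separator $Y$ as soon as $\kappa(A,Z\setminus A)\le w$. Each component of $D-Y$ misses $A$ or $Z\setminus A$, as required.

*Case 2: a component $B$ of $D-Y^*$ contains more than half of $Z$.* Then $B$ is plain. We try all subsets $Z_0\subseteq Z$ with $|Z_0|>|Z|/2$, one of which is $Z\cap B$. It suffices to find $Y$ such that every component of $D-Y$ that meets $Z_0$ is plain.

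We maintain sets $N_1,N_2$, initially empty, and abandon a branch if $\kappa(Z_0,N_1)>w$ or $\kappa(N_2,Z_0)>w$. Otherwise let $Y_1$ and $Y_2$ be the corresponding minimum separators closest to $Z_0$, where $Y_2$ is computed in the reversed graph. Let $R$ be the set of atoms that are reachable from $Z_0$ in $D-Y_1$ and can reach $Z_0$ in $D-Y_2$. Every component of $D-(Y_1\cup Y_2)$ that meets $Z_0$ lies in $R$.

We now either stop or find a small set $F\subseteq R$ with $F\not\subseteq B$.

- *$B$ is negation-free.* If $R$ is negation-free, return $Y_1\cup Y_2$. Otherwise let $F$ consist of the ends of a negative edge in $D[R]$.
- *$B$ is tight* (mixed width only). Apply the directed feedback vertex set algorithm of Chen et al. [3] to the positive edges of $D[R]$. It takes time $2^{O(w\log(w+1))}n^{O(1)}$. If at most $w$ atoms meet all good cycles of $D[R]$, return them together with $Y_1\cup Y_2$.

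  Otherwise add the atoms of $R$ one at a time until, for the first time, the good cycles of the current set $R'$ cannot be met by $w$ atoms. The previous solution and the last atom form a set $F$ of $w+1$ atoms that meets them all. Some good cycle of $D[R']$ avoids $Y^*$. It lies in a component of $D-Y^*$ other than $B$, so $F\not\subseteq B$.

For each $v\in F$ we create two branches, one adding $v$ to $N_1$ and one adding $v$ to $N_2$. By (∗), each step increases $\kappa(Z_0,N_1)+\kappa(N_2,Z_0)$. So the search tree has depth at most $2w+1$ and size $\gamma(w)$.

It remains to see that some branch returns a set when $Z_0=Z\cap B$. For every $v\notin B$, the set $Y^*$ meets all paths from $Z_0$ to $v$ or all paths from $v$ to $Z_0$. Hence along some branch $Y^*$ always separates $Z_0$ from $N_1$ and $N_2$ from $Z_0$. This branch is never abandoned. ∎

Call $Z$ a *guard* of $U$ if $U$ is a component of $D-Z$.

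**Lemma 6.** *Let $Z$ be a guard of $U$ with $|Z|\le4y$. Let $Y$ contain the set of Lemma 5 for $Z$, and let $|Y|\le y$. Then for each non-plain component $U'$ of $D[U\setminus Y]$ one can compute a guard of size at most $4y$ in polynomial time.*

*Proof.* The component $B$ of $D-Y$ that contains $U'$ is not plain, so $|Z\cap B|\le3y$. Put $Z'=Y\cup(Z\cap B)$. The component of $D-Z'$ that contains $U'$ lies in $B$. It therefore avoids $Z$ and lies in $U$. As it also avoids $Y$, it equals $U'$. ∎

**Lemma 7.** *Given any set $A$, one can find in time $\gamma(w)n^{O(1)}$ a set $Y$ with $|Y|\le20w$ such that each non-plain component of $D-Y$ contains at most half of $A$.*

*Proof.* Call a set *heavy* if it is not plain and contains more than half of $A$. If $D$ has no heavy component, take $Y=\emptyset$. Otherwise start with the heavy component $U$ and the guard $Z=\emptyset$.

Suppose that $U$ is heavy and has a guard $Z$ with $|Z|\le16w$. Let $Y'$ be the set of Lemma 5 for $Z$ together with one atom of $U$, so that $|Y'|\le4w$. If $D[U\setminus Y']$ has a heavy component, continue with it and with the guard from Lemma 6. This happens fewer than $n$ times.

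Otherwise return $Y=Z\cup Y'$. A heavy component of $D-Y$ would meet $U$, hence lie in $U$, and hence be a component of $D[U\setminus Y']$. ∎

**Lemma 8.** *In time $\gamma(w)n^{O(1)}$ one can compute a rooted tree with sets $U_t,Y_t,Z_t$ at each node $t$ such that:*

1. *at the root, $U_t$ is the set of all atoms and $Y_t=Z_t=\emptyset$; at every other node, $Z_t$ is a guard of $U_t$;*
2. *the sets $U_u$ of the children $u$ of $t$ are the non-plain components of $D[U_t\setminus Y_t]$;*
3. *$|Y_t\cup Z_t|\le115w$;*
4. *the tree has $h\le\log n+2$ levels.*

*Proof.* The children of the root receive the empty guard. At a non-root node $t$, let $Y_t$ be the union of the set of Lemma 5 for $Z_t$ and the set of Lemma 7 for $U_t$. Then $|Y_t|\le23w$, and Lemma 6 keeps all guards at size at most $92w$. Each child $u$ of $t$ satisfies $|U_u|\le|U_t|/2$, which gives (4). The sets $U_t$ on one level are disjoint, so there are at most $nh$ nodes. ∎

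### 3.3 Computing Answer-Sets

Let $Q$ be a normal program without constraints. Put $D=D_Q$, and fix the tree of Lemma 8 for negation width. For sets $U$ and $I$ of atoms, let $Q[U,I]$ be the reduct of $Q$ under the assignment to $\mathrm{at}(Q)\setminus U$ that makes exactly the atoms of $I\setminus U$ true.

Ordinary dynamic programming over the tree is not available. A guard meets the cycles that leave $U_t$, but the rules of $U_t$ may read arbitrarily many outside atoms. Branching on $Y_t$ at every level would cost $n^{O(w)}$.

We branch only at nodes where the backdoor is split or hit, and jump over all other levels. We do not know these nodes, so we try them all. This is affordable because the subproblems of all attempts together contain each atom at most $h$ times.

The procedure $\mathrm{Base}(U,I)$ returns $\mathrm{wf}(Q[U,I])$ if this is an answer-set of $Q[U,I]$, and nothing otherwise. The main procedure evaluates components in order, in the manner of program splitting [12].

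**Procedure $\mathrm{Solve}(s,I,b)$.** The input is a node $s$, a set $I$ disjoint from $U_s$, and a budget $b\ge0$.

1. Take the result of $\mathrm{Base}(U_s,I)$ as a candidate.
2. If $b\ge1$, then for each node $t$ in the subtree of $s$, including $s$, put $S=(Y_t\cup Z_t)\cap U_s$. For each $J\subseteq S$ run the following *trial*.
   - List the components $C_1,\dots,C_m$ of $D[U_s\setminus S]$ so that no edge leads to a later one. Put $L_0=\{J\}$.
   - For $i=1,\dots,m$ and each $N\in L_{i-1}$ make one call. If $C_i=U_u$ for a child $u$ of $t$, call $\mathrm{Solve}(u,I\cup N,b-d_i)$, where $d_i=\max\{1,\lceil\log|L_{i-1}|\rceil\}$. Otherwise call $\mathrm{Base}(C_i,I\cup N)$.
   - Let $L_i$ consist of all sets $N\cup N'$ such that $N'$ is returned by the call for $N$. Abort the trial if $|L_i|>2^b$.
   - If the trial is not aborted, the members of $L_m$ are candidates.
3. Return the candidates that are answer-sets of $Q[U_s,I]$. If there are more than $2^b$ of them, *give up* and return nothing.

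The abort rule ensures that $d_i\le b$. Every call returns only answer-sets of its program.

Let $\mathcal C\subseteq$ no-DBEC be hereditary. A call $\mathrm{Base}(U,I)$ is *certain* if $Q[U,I]\in\mathcal C$ or $U$ is plain. A call of Solve is *certain* if it does not give up and one of the following holds:

- its call in Step 1 is certain;
- for some node $t$, no trial for $t$ is aborted and all calls in these trials are certain.

**Lemma 9.** *A certain call returns all answer-sets of its program.*

*Proof.* For Base this follows from Lemma 3, since programs without negation belong to no-DBEC. For Solve we use induction on $b$. Only the second alternative needs an argument.

Let $t$ be as in that alternative and $M\in\mathrm{AS}(Q[U_s,I])$. Consider the trial with $J=M\cap S$, and put $N_i=M\cap(S\cup C_1\cup\dots\cup C_i)$. Rules with their head in $C_i$ mention no atom of a later component. Hence
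$$Q[C_i,I\cup N_{i-1}]=Q[C_i,I\cup M].$$
By Lemma 1, applied to $Q[U_s,I]$, the set $M\cap C_i$ is an answer-set of this program. So $N_{i-1}\in L_{i-1}$ implies $N_i\in L_i$. Thus $M=N_m$ is a candidate. ∎

**Lemma 10.** *Let $X$ be a strong $\mathcal C$-backdoor of $Q$. Every call $\mathrm{Solve}(s,I,b)$ with $|X\cap U_s|\le b$ is certain.*

*Proof.* By Lemma 2, $X\cap U$ is a strong $\mathcal C$-backdoor of $Q[U,I']$ for all $U$ and $I'$. By Lemma 4 the call therefore does not give up. If $X\cap U_s=\emptyset$, the call in Step 1 is certain. This covers $b=0$, and we continue by induction on $b$.

Let $X\cap U_s\neq\emptyset$, and let $t$ be the deepest node in the subtree of $s$ with $X\cap U_s\subseteq U_t$. Consider any trial for $t$, and put $k_i=|X\cap C_i|$.

Two distinct members of $L_i$ first differ in some component $C_j$ with $j\le i$. Their parts in $C_j$ are answer-sets of the same program, so by Lemma 4 they differ on $X\cap C_j$. Consequently
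$$|L_i|\le2^{k_1+\dots+k_i}\le2^b, \tag{1}$$
and the trial is not aborted.

Each $C_i$ is strongly connected and avoids $Y_t\cup Z_t$. By Lemma 8(1), it is either disjoint from $U_t$ or a component of $D[U_t\setminus Y_t]$. There are three cases.

- If $C_i$ is disjoint from $U_t$, it contains no atom of $X$. Its programs lie in $\mathcal C$, so its calls are certain.
- If $C_i$ is plain, its calls are certain by definition.
- Otherwise $C_i=U_u$ for a child $u$ of $t$. The choice of $t$ gives $k_i\le b-1$. If any call is made, (1) gives $k_i\le b-(k_1+\dots+k_{i-1})\le b-\lceil\log|L_{i-1}|\rceil$. Hence $k_i\le b-d_i$, and the calls are certain by induction. ∎

**Lemma 11.** *A call of Solve with budget $k\ge1$ takes time $2^{O(k(w+\log k))}\|Q\|^{O(1)}$, whether or not a small backdoor exists.*

*Proof.* Put $\beta=2^{115w}$ and $\lambda=3\beta h$. We claim that $\mathrm{Solve}(s,I,b)$ causes at most $\lambda^b|U_s|$ calls of Solve, including itself. This is clear for $b=0$.

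Let $b\ge1$ and let $u$ be a proper descendant of $s$. Direct calls for $u$ occur only in the at most $\beta$ trials for the parent of $u$. Such a trial makes at most $2^d$ calls for $u$, each with budget $b-d$, for some $d\ge1$. By induction they account for at most
$$2^d\lambda^{b-d}|U_u|\le2\lambda^{b-1}|U_u|$$
calls. Since $\sum_u|U_u|\le h|U_s|$, the total is at most $1+2\beta h\lambda^{b-1}|U_s|\le\lambda^b|U_s|$.

Apart from its recursive calls, each call takes time $\beta\,2^{O(k)}\|Q\|^{O(1)}$. Finally, $h^k\le k!\,e^h\le k^kn^{O(1)}$. ∎

**Theorem 1.** *There is an algorithm that takes a disjunctive program $P$ and an integer $k\ge1$ and runs in time $2^{O(k(w+\log k))}\|P\|^{O(1)}$, where $w=\max\{1,\mathrm{nw}(P)\}$. It outputs only answer-sets of $P$. If $P$ has a strong no-DBEC-backdoor of size at most $k$, it outputs all of them.*

*Proof.* Delete the tautological rules. This preserves answer-sets and backdoors and does not increase the width. Form the undirected graph in which two distinct atoms are adjacent if they share a head.

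Every strong backdoor $X$ is a vertex cover of this graph. Indeed, suppose that a rule $r$ has two head atoms outside $X$. Set $B^+(r)\cap X$ to 1 and the rest of $X$ to 0. Then $r$ survives, and the reduct is not normal.

Let $W$ be the set of ends of a maximal matching. If $|W|>2k$, no backdoor of size $k$ exists and we stop. Otherwise, for each $\sigma\in\mathrm{ta}(W)$, the program $Q=P_\sigma$ is normal and has no constraints, and $D_Q$ is a subgraph of $D_P$. If $Q$ is empty, its only answer-set is $\emptyset$. If not, we apply Lemma 8 with the widths $1,2,\dots$ until it succeeds, and call $\mathrm{Solve}(\text{root},\emptyset,k)$.

For each resulting set $M$, we test $M\cup\sigma^{-1}(1)$ by Lemma 1(2) and output it if it is an answer-set of $P$. The time bound follows from Lemmas 8 and 11.

If $P$ has a backdoor of size at most $k$, then so does every $Q$ by Lemma 2. Lemmas 9 and 10, with $\mathcal C=$ no-DBEC, show that we obtain all of $\mathrm{AS}(Q)$. By Lemma 1(1), no answer-set of $P$ is missed. ∎

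The promise is needed only because the algorithm cannot tell which calls are certain.

**Theorem 2.** *Let $\mathcal C\subseteq$ no-DBEC be hereditary and recognizable in polynomial time. Given only $P$, one can compute $\mathrm{AS}(P)$ in time $2^{O(k(w+\log k))}\|P\|^{O(1)}$. Here $k\ge 1$ bounds the size of a smallest strong $\mathcal C$-backdoor of $P$, and $w\ge1$ bounds $\mathrm{nw}(P)$.*

*Proof.* Now each call can determine whether it is certain, with polynomial overhead. Run the algorithm of Theorem 1 with the budgets $k'=1,2,\dots$ until $|W|\le2k'$ and all calls at the root are certain. By Lemma 9 the output of that run is complete. By Lemma 10 this happens for some $k'\le k$. ∎

### 3.4 Deletion Backdoors

For deletion backdoors we can also allow highly connected tight parts. We use the theorem of Gorsky, Kawarabayashi, Kreutzer, and Wiederrecht [10, Theorem 1.1]:

> There are computable functions $g,g'$ such that, given an $n$-vertex digraph and an integer $p$, one finds in time $g'(p)n^{O(1)}$ either $p$ cycles of even length with no vertex on more than four of them, or at most $g(p)$ vertices that meet all cycles of even length.

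**Theorem 3.** *There are a computable function $f$ and an algorithm that takes a disjunctive program $P$ and integers $k\ge1$ and $w\ge0$, runs in time $f(k,w)\|P\|^{O(1)}$, and outputs only answer-sets of $P$. It outputs all of them if $P$ has a deletion no-DBEC-backdoor $X$ with $|X|\le k$ and $\mathrm{mw}(P-X)\le w$.*

*Proof.* Under the promise, $\mathrm{mw}(P)\le k+w$. We follow the proof of Theorem 1, but apply Lemma 8 for mixed width $k+w$ and stop if it fails. Plain sets may now be tight. Lemmas 9 and 10 remain valid provided that $\mathrm{Base}(U,I)$ returns all answer-sets whenever $U$ is tight. We extend Base accordingly.

Let $U$ be tight. All even cycles of $D[U]$ are bad, so $X$ meets them. Replace each positive edge of $D[U]$ by a path of length 2 and each negative edge by a path of length 3. The even cycles of $D[U]$ become exactly the cycles of even length.

Apply the quoted theorem with $p=4k+1$. The first outcome contradicts the promise, and in that case we return nothing. In the second outcome, replace each subdivision vertex by the tail of its edge. This gives a set $W'\subseteq U$ of at most $g(4k+1)$ atoms that meets all even cycles of $D[U]$.

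For each $\tau\in\mathrm{ta}(W')$, test whether $\tau^{-1}(1)\cup\mathrm{wf}(Q[U,I]_\tau)$ is an answer-set of $Q[U,I]$. By Lemmas 1 and 3 this finds all answer-sets. The number of calls is bounded as in Lemma 11, and the cost of each grows by a factor $f'(k)\|P\|^{O(1)}$ with $f'$ computable. ∎

### 3.5 Backdoor Detection

The co-NP-hardness in [6] concerns deciding whether a backdoor exists. It does not exclude finding a backdoor that is promised to exist. We now exclude this for programs covered by Theorems 1 and 3.

**Theorem 4.** *Let $0<\varepsilon<1$. Unless NP = RP, no polynomial-time algorithm solves the following task. The input is a normal program with $n$ atoms and negation width at most 2 that has a deletion no-DBEC-backdoor of size at most 1. The output is a strong no-DBEC-backdoor of size at most $n^{1-\varepsilon}$.*

*Proof.* It is NP-complete to decide whether a digraph has a simple path from $s$ through $m$ to $t$, for distinct vertices $s,m,t$ [19]. We use Fichte's encoding [6]. An edge $(v,v')$ with $v'\ne m$ becomes the rule $v\leftarrow v'$, an edge $(v,m)$ becomes $v\leftarrow\neg m$, and the rule $t\leftarrow\neg s$ is added. A cycle is bad and even exactly if it passes through $m$ and uses the negative edge $(t,s)$.

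So a formula $\psi$ can be turned in polynomial time into a normal program $P_\psi$ that has a bad even cycle if and only if $\psi$ is satisfiable. One atom meets all these cycles, and deleting two atoms removes all negative edges. Any disjoint union of such programs has negation width at most 2.

Suppose that the algorithm exists, and let $\varphi$ have exactly one satisfying assignment. Let $q$, polynomial in the size of $\varphi$, bound $|\mathrm{at}(P_\psi)|$ for all restrictions $\psi$ of $\varphi$. Put $\ell=\lceil(2q)^{1/\varepsilon}\rceil$. For $i=0,1,\dots$ we maintain at most $\ell$ assignments to the first $i$ variables, one of which extends to the satisfying assignment.

To pass to $i+1$, extend each assignment in both ways. Form the disjoint union of the programs of the at most $2\ell$ resulting restrictions. Exactly one of them has a bad even cycle, so the union is a valid input. The algorithm returns a strong backdoor of size at most $(2\ell q)^{1-\varepsilon}\le\ell$.

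This backdoor must contain an atom of the program with the bad even cycle, since otherwise that program survives in every reduct. We keep the assignments whose programs meet the backdoor.

In the end we have found the satisfying assignment. On other formulas we enforce the time and size bounds, and we accept only after verifying an assignment. This separates uniquely satisfiable from unsatisfiable formulas in polynomial time. By the theorem of Valiant and Vazirani [15], NP = RP. ∎

## 4 Relationship between Parameters

**Proposition 1.** *For every program $P$ we have $\mathrm{mw}(P)\le\mathrm{nw}(P)$, and $\mathrm{nw}(P)$ is at most each of the following:*

1. *the directed treewidth of $D_P$ plus one;*
2. *the size of a smallest deletion no-DBC-backdoor;*
3. *the largest number of negated atoms in one component of $D_P$.*

*Moreover, programs in no-DBC or no-DEC have mixed width 0.*

*Proof.* For (1), suppose that $\mathrm{nw}(P)>d+1$. Then there is a set $Z$ such that, for every $Y$ with $|Y|\le d+1$, some component of $D_P-Y$ contains more than half of $Z$. These components form a haven of order $d+2$, so the directed treewidth exceeds $d$ [11].

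For (2), let $Y$ be the backdoor. For (3), let $Y$ consist of the negated atoms of the component that contains more than half of $Z$, if there is one. Finally, the components of a stratified program are negation-free, and those of a program in no-DEC are tight. ∎

Hence Theorem 2 recovers fixed-parameter tractability for deletion backdoors to stratified programs. The case $w=0$ of Theorem 3 covers deletion backdoors to no-DEC. Our parameters can also be bounded when the earlier ones are not.

**Proposition 2.** *The programs $R_n$ of Example 1 have negation width at most 1 and a strong no-DBEC-backdoor of size 1. Each of the following is $\Omega(n)$:*

- *the treewidth of their underlying undirected dependency graph;*
- *the size of a smallest deletion no-DBEC-backdoor;*
- *the size of a smallest strong backdoor to any other target class of [6].*

*Proof.* The atoms $v_i$ form a clique. The pairs $\{a_i,b_i\}$ carry $n$ disjoint bad even cycles.

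Each of the other target classes is contained in no-DEC, no-DBC or no-BEC. The rules on $\{u_i,v_i\}$ form an even cycle, and those on $\{v_i,v_{i+1}\}$ form a bad cycle. The rules on $\{v_i,v_{i+1},v_{i+2}\}$ contain an undirected cycle with two negative edges, which no-BEC forbids. These rules mention no other atoms, so a strong backdoor must meet every set of the respective kind. There are $\Omega(n)$ disjoint sets of each kind. ∎

Bounded negation width does not remove the known hardness by itself. Satisfiability is encoded by the rules $x\leftarrow\neg x'$ and $x'\leftarrow\neg x$ for each variable and by one constraint for each clause. All components then have two atoms, so consistency is NP-hard at width 1. The components in the Hitting Set reduction of [6] also have at most two atoms and no loops. So detecting strong no-DEC-backdoors is W[2]-hard at width 1, although Theorem 2 solves these programs in fixed-parameter time.

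## 5 Conclusion

On programs of bounded negation width, a small strong backdoor to any of the acyclicity-based target classes makes ASP fixed-parameter tractable, and the backdoor never has to be found. For no-DBEC this holds under a promise on the backdoor size, although even approximate detection is impossible unless NP = RP. The hardness of recognizing a target class is therefore not, by itself, a reason to discard it.

Two questions remain open. The first is whether the width condition can be dropped from Theorem 3. Our method stops at highly connected parts that contain both good cycles and negative edges. The second is whether the promise can be dropped from Theorem 1. For the empty backdoor, this amounts to computing the answer-sets, or correctly reporting that a bad even cycle exists, in time $f(w)\|P\|^{O(1)}$.
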